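# A SHORT PROOF OF THE LIMIT THEOREM FOR GROUPED IV QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the main theorem of Chetverikov, Larsen, and Palmer (2016): the grouped IV quantile regression estimator is asymptotically Gaussian, uniformly in the quantile index. We keep their assumptions, including the growth condition $G^{2/3}(\log N_G)/N_G\to0$. A convexity inequality reduces the first stage to finitely many sample averages, which are handled by Bernstein's inequality and a variance bound. No VC theory, entropy bound, chaining, or preliminary consistency result is used.

## 1. INTRODUCTION

TO ESTIMATE THE DISTRIBUTIONAL EFFECTS of a group-level treatment, Chetverikov, Larsen, and Palmer (2016, henceforth CLP) run a quantile regression in each of $G$ groups and apply two-stage least squares (2SLS) to the estimated coefficients. Their main result, Theorem 1, is a functional central limit theorem for this estimator. The difficulty is to show that the $G$ first-stage errors are jointly negligible, uniformly in the quantile index, when the smallest group size $N_G$ may be far below $G$.

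CLP's proof, in Appendix F of their Supplement, uses nine preliminary lemmas, a sub-Gaussian tail bound, and six theorems quoted from empirical process theory. Most of this work serves three purposes: to localize the first-stage estimator, to control the score uniformly near the true coefficient, and to show that the aggregated linear term is tight as a process.

We avoid all three tasks. By convexity, the values of the score on a finite net already locate the minimizer (Lemma 1). This argument tolerates a small error in the score, and a small change of the quantile index is such an error. Hence one linear approximation, computed at an index $v$, serves for every index near $v$ (Lemma 2). The linear term is then needed at only $o(N_G)$ indices. Its variance at each is $O(1/N_G)$, so adding up the variances shows that it is negligible.

The ingredients have a long history. Bahadur (1966) combined Bernstein's inequality on a grid with monotonicity to expand a sample quantile, and our two scales are essentially his. Niemiro (1992), the closest antecedent of Lemma 2, extended that approach to the subgradient of a single multivariate convex criterion. Centering at the linear approximation, so that consistency needs no separate proof, is the method of Pollard (1991) and Hjort and Pollard (1993). Kato (2009) developed it for argmin processes. Inequality (8) below is the form of the first-order condition associated with Minty (1962). What we add is the combination described above, in which the net is used directly and the same step discretizes the quantile index.

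Later work on this model has had other aims. Melly and Pons (2025) change the second stage and relax the growth condition. Such improvements rest on a finer analysis of the Bahadur remainder, as in Volgushev, Chao, and Cheng (2019) and Galvao, Gu, and Volgushev (2020). Van Dijcke and Wüthrich (2026) treat the case without individual-level covariates. We use none of these results.

Section 2 describes the setting and Section 3 states the theorem. Appendix A contains the proof, and Appendix B records two textbook facts.

## 2. MODEL AND ESTIMATOR

Group $g=1,\dots,G$ has covariates $x_g\in\mathbb R^{d_x}$, instruments $w_g\in\mathbb R^{d_w}$ with $d_w\ge d_x$, and individual observations $(z_{ig},y_{ig})\in\mathbb R^{d_z}\times\mathbb R$, $i=1,\dots,N_g$. For $u$ in a set $\mathcal U$ of quantile indices, the conditional quantiles of $y_{ig}$ satisfy

$$Q_{y_{ig}\mid z_{ig},x_g,\alpha_g}(u)=z_{ig}'\alpha_g(u),\qquad \alpha_{g,1}(u)=x_g'\beta(u)+\varepsilon_g(u). \tag{1}$$

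Here $\alpha_g(\cdot)$ and $\varepsilon_g(\cdot)$ are unobserved random functions, and $\alpha_{g,1}$ is the first coordinate of $\alpha_g$.

Let $\rho_u(s)=(u-1\{s<0\})s$. The first stage takes any minimizer

$$\hat\alpha_g(u)\in\arg\min_{a\in\mathbb R^{d_z}}\frac1{N_g}\sum_{i=1}^{N_g}\rho_u(y_{ig}-z_{ig}'a). \tag{2}$$

The second stage is 2SLS. With $\hat Q_{xw}=G^{-1}\sum_g x_gw_g'$ and $\hat Q_{ww}=G^{-1}\sum_g w_gw_g'$,

$$\hat\beta(u)=\hat S\,\frac1G\sum_{g=1}^G w_g\hat\alpha_{g,1}(u),\qquad \hat S=\big(\hat Q_{xw}\hat Q_{ww}^{-1}\hat Q_{xw}'\big)^{-1}\hat Q_{xw}\hat Q_{ww}^{-1}. \tag{3}$$

## 3. ASYMPTOTIC THEORY

In this section, we list the conditions and state the theorem. The conditions carry CLP's numbers. Their wording is ours, and we checked it against their use in the Supplement rather than against the printed article.

Write $E_g[\cdot]=E[\cdot\mid x_g,\alpha_g]$ and $N_G=\min_g N_g$. Let $f_g$ be the conditional density of $y_{1g}$ given $(z_{1g},x_g,\alpha_g)$. The constants $c_M,c_f,C_M,C_f,C_L$ are positive and fixed. Each condition is imposed for all $g$, all $i$, and all $u,u_1,u_2\in\mathcal U$, and limits are taken as $G\to\infty$.

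ASSUMPTION 1—Design: (i) *The groups are mutually independent.* (ii) *Given $(x_g,\alpha_g)$, the observations $(z_{ig},y_{ig})$ of group $g$ are i.i.d.*

ASSUMPTION 2—Instruments: (i) $E[w_g\varepsilon_g(u)]=0$. (ii) *$E[\hat Q_{xw}]\to Q_{xw}$ and $E[\hat Q_{ww}]\to Q_{ww}$, and both limits have singular values in $[c_M,C_M]$.* (iii) *Given $(z_{ig},x_g,\alpha_g)$, the variables $y_{ig}$ and $w_g$ are independent.* (iv) $E[\|w_g\|^{4+c_M}]\le C_M$.

ASSUMPTION 3—Growth Condition: *$N_G\to\infty$ and $G^{2/3}(\log N_G)/N_G\to0$.*

ASSUMPTION 4—Covariates: (i) *$\|z_{ig}\|\le C_M$ and $\|x_g\|\le C_M$.* (ii) *The smallest eigenvalue of $E_g[z_{1g}z_{1g}']$ is at least $c_M$.*

ASSUMPTION 5—Coefficients: $\|\alpha_g(u_2)-\alpha_g(u_1)\|\le C_L|u_2-u_1|$.

ASSUMPTION 6—Noise: (i) $E[\sup_{u\in\mathcal U}|\varepsilon_g(u)|^{4+c_M}]\le C_M$. (ii) *$G^{-1}\sum_gE[\varepsilon_g(u_1)\varepsilon_g(u_2)w_gw_g']$ converges uniformly to a limit $J(u_1,u_2)$.* (iii) $|\varepsilon_g(u_2)-\varepsilon_g(u_1)|\le C_L|u_2-u_1|$.

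ASSUMPTION 7—Density: *On the interval $\{y:|y-z_{1g}'\alpha_g(u)|<c_f\}$,* (i) *$f_g$ is continuously differentiable with $|f_g'|\le C_f$, and* (ii) *$f_g\le C_f$, while $f_g(z_{1g}'\alpha_g(u))\ge c_f$.*

ASSUMPTION 8—Quantile Indices: *$\mathcal U$ is a compact subset of $(0,1)$.*

THEOREM 1—Asymptotic Distribution (CLP): *Under Assumptions 1–8,*

$$\sqrt G\big(\hat\beta(\cdot)-\beta(\cdot)\big)\Rightarrow\mathbb G(\cdot)\quad\text{in }\ell^\infty(\mathcal U).$$

*The limit $\mathbb G$ is a centered Gaussian process with uniformly continuous paths. Its covariance function is $SJ(u_1,u_2)S'$, where $S=(Q_{xw}Q_{ww}^{-1}Q_{xw}')^{-1}Q_{xw}Q_{ww}^{-1}$.*

REMARK 1: The proof has one tuning parameter, $h$. We linearize each first-stage estimator with an error of order $h^3$, and the failure probability is exponentially small in $N_Gh^4$. The errors are negligible in aggregate if $\sqrt G\,h^3\to0$, and the failures are negligible if $N_Gh^4/\log N_G\to\infty$. Assumption 3 says exactly that some $h$ meets both requirements.

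REMARK 2: The group sizes may be arbitrarily unequal, $\mathcal U$ need not be an interval, and the minimizer in (2) need not be unique. We never require the sample to be i.i.d. given $w_g$, so instruments built from the $z_{ig}$ are covered.

REMARK 3: The same proof gives CLP's Theorem 6, in which groups form independent clusters of size at most $\bar C$ and $J$ is the limiting covariance function of $G^{-1/2}\sum_gw_g\varepsilon_g(\cdot)$. Independence across groups enters in only two ways. It bounds the variance of a sum by the sum of the variances, which remains true up to the factor $\bar C$. It also justifies Lyapunov's theorem in Lemma 3, which can be applied to the cluster sums instead.

## APPENDIX A: PROOFS

In this appendix, we establish three lemmas and then deduce Theorem 1. Assumptions 1–8 are in force throughout. The letters $c$ and $C$ stand for positive constants, not always the same, determined by the constants in the assumptions and by the dimensions. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points.

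Define the score, its population Jacobian, and the linear term by

$$M_g(a,u)=\frac1{N_g}\sum_{i=1}^{N_g}z_{ig}\big(1\{y_{ig}\le z_{ig}'a\}-u\big),$$

$$J_g(u)=E_g\big[z_{1g}z_{1g}'f_g(z_{1g}'\alpha_g(u))\big],\qquad \ell_g(u)=-J_g(u)^{-1}M_g(\alpha_g(u),u). \tag{4}$$

The model (1) and Assumptions 4 and 7 immediately give

$$P\big(y_{ig}\le z_{ig}'\alpha_g(u)\mid z_{ig},x_g,\alpha_g\big)=u, \tag{5}$$

$$\|J_g(u)^{-1}\|\le(c_fc_M)^{-1}, \tag{6}$$

$$\|M_g(a,u)-M_g(a,v)\|\le C_M|u-v|\quad\text{for every }a. \tag{7}$$

### *Preliminary Lemmas*

The first lemma is deterministic. It says that if the score points in roughly every direction somewhere near $\bar a$, then the minimizer is near $\bar a$.

LEMMA 1: *Fix $g$, $u$, a point $\bar a\in\mathbb R^{d_z}$, and $r,R>0$. Suppose that for every unit vector $e$ there is a point $a$ with*

$$\|a-\bar a\|\le R\quad\text{and}\quad\|M_g(a,u)-2re\|\le r.$$

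*Then $\|\hat\alpha_g(u)-\bar a\|\le3R$.*

PROOF: Write $\hat a=\hat\alpha_g(u)$, and let $L$ be the convex criterion in (2). For every $a$, the vector $M_g(a,u)$ is a subgradient of $L$ at $a$, so

$$(\hat a-a)'M_g(a,u)\le L(\hat a)-L(a)\le0. \tag{8}$$

Choose a unit vector $e$ with $\hat a-\bar a=\|\hat a-\bar a\|e$, and take the corresponding $a$. Then $e'M_g(a,u)\ge r$ and $\|M_g(a,u)\|\le3r$. By (8),

$$r\|\hat a-\bar a\|\le(\hat a-\bar a)'M_g(a,u)\le(a-\bar a)'M_g(a,u)\le3rR.$$

*Q.E.D.*

In the next lemma, note that the linear term is evaluated at the fixed index $v$, while $u$ varies.

LEMMA 2: *There are $c,C>0$ such that, for every $g$, $v\in\mathcal U$, and $h\in(0,c)$, outside an event of probability at most $Ch^{-d_z}\exp(-cN_gh^4)$,*

$$\|\hat\alpha_g(u)-\alpha_g(u)-\ell_g(v)\|\le Ch^3\quad\text{for all }u\in\mathcal U\text{ with }|u-v|\le h^3. \tag{9}$$

PROOF: We argue conditionally on $(x_g,\alpha_g)$. Put

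$$\xi=M_g(\alpha_g(v),v),\qquad a_t=\alpha_g(v)+J_g(v)^{-1}t\quad(t\in\mathbb R^{d_z}).$$

Fix a nonrandom $h^3$-net $T$ of the ball $\{\|t\|\le2h^2\}$ with at most $Ch^{-d_z}$ points.

*Step 1*. We show that, outside an event of the stated probability,

$$\|\xi\|\le h^2\qquad\text{and}\qquad\|M_g(a_t,v)-\xi-t\|\le2h^3\quad\text{for all }t\in T. \tag{10}$$

For $t\in T$, the difference $M_g(a_t,v)-\xi$ is the average of the bounded i.i.d. vectors

$$X_i=z_{ig}\big(1\{y_{ig}\le z_{ig}'a_t\}-1\{y_{ig}\le z_{ig}'\alpha_g(v)\}\big).$$

The two thresholds in $X_1$ differ by $s=z_{1g}'J_g(v)^{-1}t$. By (6), $|s|\le Ch^2$, which is below $c_f$ for small $h$. By Assumption 7, given $z_{1g}$, the difference of indicators is nonzero with probability at most $C_f|s|$, and its mean is within $C_fs^2$ of $f_g(z_{1g}'\alpha_g(v))s$. The definition of $J_g(v)$ gives $E_g[z_{1g}f_g(z_{1g}'\alpha_g(v))s]=t$. Therefore, for small $h$,

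$$E_g[\|X_1\|^2]\le Ch^2,\qquad\|E_g[X_1]-t\|\le Ch^4\le h^3.$$

By Bernstein's inequality (Theorem 2 below), the average of the $X_i$ is farther than $h^3$ from its mean with probability at most

$$C\exp\Big(-\frac{cN_gh^6}{h^2+h^3}\Big)\le C\exp(-cN_gh^4).$$

By (5), $\xi$ is an average of bounded, centered i.i.d. vectors, so the same inequality bounds the probability of $\|\xi\|>h^2$ by $C\exp(-cN_gh^4)$. A union bound gives (10).

*Step 2*. We show that (10) implies (9). Let $|u-v|\le h^3$, and set

$$r=(C_M+3)h^3,\qquad\bar a=\alpha_g(v)+\ell_g(v)=a_{-\xi}.$$

Let $e$ be a unit vector. For small $h$ we have $2r\le h^2$, so $\|2re-\xi\|\le2h^2$. Hence some $t\in T$ satisfies $\|\xi+t-2re\|\le h^3$. For this $t$, (7) and (10) give

$$\|M_g(a_t,u)-2re\|\le C_Mh^3+2h^3+h^3=r,$$

and (6) gives

$$\|a_t-\bar a\|=\|J_g(v)^{-1}(\xi+t)\|\le C(2r+h^3)\le Ch^3.$$

Lemma 1 now yields $\|\hat\alpha_g(u)-\alpha_g(v)-\ell_g(v)\|\le Ch^3$. Since $\|\alpha_g(u)-\alpha_g(v)\|\le C_Lh^3$ by Assumption 5, we obtain (9). *Q.E.D.*

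The last lemma concerns only the second stage.

LEMMA 3: *The process $Z_G(u)=G^{-1/2}\sum_{g=1}^Gw_g\varepsilon_g(u)$ converges weakly in $\ell^\infty(\mathcal U)$ to a centered Gaussian process with uniformly continuous paths and covariance function $J$.*

PROOF: The vectors $w_g\varepsilon_g(u)$ are centered and independent across $g$. Their moments of order $2+c_M/2$ are bounded, by the Cauchy–Schwarz inequality and Assumptions 2(iv) and 6(i). Lyapunov's central limit theorem and Assumption 6(ii) therefore give the finite-dimensional limits.

For equicontinuity, extend $\varepsilon_g$ to $\mathbb R$, linearly across the gaps of $\mathcal U$ and as a constant beyond each of its two extreme points. The extension is $C_L$-Lipschitz and still satisfies $E[w_g\varepsilon_g(s)]=0$. So $Z_G$ has Lipschitz paths and, by independence,

$$E\big[\|Z_G(s_2)-Z_G(s_1)\|^2\big]\le C|s_2-s_1|^2.$$

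Let $\dot Z_G$ be the almost-everywhere derivative of $Z_G$. Fatou's lemma, applied to difference quotients, gives $E\int_0^1\|\dot Z_G(s)\|^2ds\le C$. Writing an increment as the integral of $\dot Z_G$ and using the Cauchy–Schwarz inequality, we get

$$E\Big[\sup_{u,v\in\mathcal U:\,|u-v|\le\delta}\|Z_G(u)-Z_G(v)\|^2\Big]\le\delta\,E\int_0^1\|\dot Z_G(s)\|^2ds\le C\delta.$$

Markov's inequality and Theorem 3 below finish the proof. *Q.E.D.*

### *Proof of the Theorem*

PROOF OF THEOREM 1: The entries of $\hat Q_{xw}$ and $\hat Q_{ww}$ have variance at most $C/G$, by Assumptions 1(i), 2(iv), and 4(i). Hence, by Assumption 2(ii), $\hat S$ is well defined with probability tending to one, and $\hat S\to_pS$. From (1) and (3),

$$\sqrt G\big(\hat\beta(u)-\beta(u)\big)=\hat S\big(Z_G(u)+D_G(u)\big),\qquad D_G(u)=\frac1{\sqrt G}\sum_{g=1}^Gw_g\big(\hat\alpha_{g,1}(u)-\alpha_{g,1}(u)\big).$$

By Lemma 3 and Slutsky's theorem, it remains to prove that $\sup_{u\in\mathcal U}\|D_G(u)\|\to0$ in (outer) probability.

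*Step 1*. We reduce the supremum to a finite maximum. Let $\kappa=G^{2/3}(\log N_G)/N_G$ and $h=\kappa^{1/8}G^{-1/6}$. By Assumption 3, $h\to0$ and

$$\sqrt G\,h^3=\kappa^{3/8}\to0,\qquad\frac{N_Gh^4}{\log N_G}=\kappa^{-1/2}\to\infty. \tag{11}$$

Let $\mathcal V$ be an $h^3$-net of $\mathcal U$ with at most $2h^{-3}$ points. By Lemma 2, (9) holds simultaneously for all $g$ and all $v\in\mathcal V$, outside an event of probability at most

$$CGh^{-3-d_z}\exp(-cN_Gh^4).$$

For large $G$ we have $G\le N_G^{3/2}$ and $1/h\le N_G^{1/4}$, while by (11) the exponential is smaller than any fixed negative power of $N_G$. So this probability tends to zero. Outside the exceptional event,

$$\sup_{u\in\mathcal U}\|D_G(u)\|\le\max_{v\in\mathcal V}\Big\|\frac1{\sqrt G}\sum_{g=1}^Gw_g\ell_{g,1}(v)\Big\|+\frac{Ch^3}{\sqrt G}\sum_{g=1}^G\|w_g\|, \tag{12}$$

where $\ell_{g,1}$ is the first coordinate of $\ell_g$. The last term has expectation at most $C\sqrt G\,h^3\to0$.

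*Step 2*. We bound the maximum in (12). By (4), $\ell_g(v)$ is the average over $i$ of

$$-J_g(v)^{-1}z_{ig}\big(1\{y_{ig}\le z_{ig}'\alpha_g(v)\}-v\big).$$

By (5) and Assumption 2(iii), the $i$th of these terms has mean zero given $(z_{ig},x_g,\alpha_g,w_g)$. Hence $E[w_g\ell_{g,1}(v)]=0$.

Given $(x_g,\alpha_g)$ alone, the terms are i.i.d., centered, and bounded by $C$. Expanding the fourth power of their average gives $E[\ell_{g,1}(v)^4]\le C/N_g^2$. The Cauchy–Schwarz inequality and Assumption 2(iv) then give $E[\|w_g\ell_{g,1}(v)\|^2]\le C/N_G$.

Bounding the maximum by a sum and using independence across groups, we conclude that

$$E\Big[\max_{v\in\mathcal V}\Big\|\frac1{\sqrt G}\sum_{g=1}^Gw_g\ell_{g,1}(v)\Big\|^2\Big]\le\sum_{v\in\mathcal V}\frac1G\sum_{g=1}^GE\big[\|w_g\ell_{g,1}(v)\|^2\big]\le\frac C{N_Gh^3},$$

which tends to zero by (11). Both terms on the right of (12) are thus $o_p(1)$, and the theorem is proved. *Q.E.D.*

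## APPENDIX B: TOOLS

Besides Lyapunov's and Slutsky's theorems, Appendix A quotes the two standard facts below.

THEOREM 2—Bernstein's Inequality: *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with $\|X_1\|\le b$ and $E[\|X_1\|^2]\le\sigma^2$. For every $x>0$,*

$$P\Big(\Big\|\frac1n\sum_{i=1}^nX_i-E[X_1]\Big\|>x\Big)\le2d\exp\Big(-\frac{nx^2}{2d(\sigma^2+bx)}\Big).$$

PROOF: Apply the scalar inequality (Van der Vaart and Wellner (1996), Lemma 2.2.9) to each coordinate at level $x/\sqrt d$. *Q.E.D.*

THEOREM 3—Criterion for Weak Convergence: *Let $Z_G$ be vector-valued processes with continuous paths on a compact set $\mathcal U\subset\mathbb R$. Suppose that their finite-dimensional distributions converge and that, for every $x>0$,*

$$\lim_{\delta\to0}\limsup_{G\to\infty}P\Big(\sup_{|u-v|\le\delta}\|Z_G(u)-Z_G(v)\|>x\Big)=0.$$

*Then $Z_G$ converges weakly in $\ell^\infty(\mathcal U)$ to a process with uniformly continuous paths and the limiting finite-dimensional distributions.*

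PROOF: This is contained in Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of Van der Vaart and Wellner (1996). *Q.E.D.*
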